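# How many random product states make an ergodic state?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Szyniszewski and Schomerus model the approach to ergodicity by superposing independent, weakly entangled states, and expect $O(2^N)$ terms to suffice for $N$ spins. We determine how many terms make the superposition Haar distributed in total variation. For independent, identically distributed product vectors with uniform phases, no distribution succeeds with $O((4/\sqrt3)^N)$ terms. Haar-random product states with complex Gaussian coefficients succeed with any number that grows faster, and we find the exact crossover. It follows from a central limit theorem for small, isotropic, conditionally Gaussian terms, in which the distance depends on a single fourth moment. We also characterize the exponential thresholds of the two original models, with complex amplitudes and fixed patch size. For single-spin patches the threshold is about $4.87^N$ in the unstructured model and at most $4.15^N$ in the structured one.

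---

Page's law [1] gives the entanglement of a state drawn uniformly from the unit sphere. Szyniszewski and Schomerus [2] interpolate between localized states and this ergodic ensemble by adding independent random states of low entanglement. They argue from the central limit theorem that the ergodic case is reached once the number of terms is of the order of the Hilbert-space dimension, provided that the terms are statistically complete.

Here we ask how far this holds for the distribution of the state itself, and how much a better choice of terms can help. We prove a lower bound for every phase-invariant ensemble of product vectors, and give an ensemble that attains it. We first state the results and apply them to the models of Ref. [2]. We then give the proofs, and close with a bound for matrix-product states.

***Premise and background.—*** Take $L$ patches of dimension $d\ge2$, and let $M=d^L$. Consider

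$$\psi=\sum_{\alpha=1}^R X_\alpha,\qquad \hat\psi=\psi/\|\psi\|,$$

with independent, identically distributed (iid) terms $X_\alpha\in\mathbb C^M$. We set $\hat\psi=0$ if $\psi=0$. In Ref. [2], $d$ and $R$ are called $M_0$ and $N_\alpha$, and the terms are copies of

$$\phi_{abc\ldots}=V^1_{ab}V^2_{bc}\cdots\quad\text{(structured)},\qquad \phi_{abc\ldots}=\chi^1_a\chi^2_b\chi^3_c\cdots\quad\text{(unstructured)}.\tag{1}$$

We take an open chain, with independent standard complex Gaussian entries for all $V^j$ and $\chi^j$.

Let $\mathrm{TV}$ be the total variation distance between the law of $\hat\psi$ and the uniform (Haar) law. Thus $\mathrm{TV}\to0$ means that no test with access to all amplitudes can distinguish the two. This is stronger than Page's law for one cut, and our lower bounds do not contradict the entropy data of Ref. [2]. Entropies of such superpositions are studied further in Refs. [3,4].

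The closest results come from probability theory. For two real Gaussian patches of equal size, Li and Woodruff [5] found the threshold $R\asymp M$. For Wishart matrices the threshold is known [6], and Rácz and Richey [7] obtained an error-function crossover. Mikulincer [8] treated tensor powers of fixed order. De and Kunisky [9] sharpened his estimates for Gaussian Wishart tensors, proving total variation bounds with matching tests. In these works the dimension of a factor grows. A spin chain has a fixed local dimension and a growing number of factors. The general transport bound of Zhai [10] does apply to bounded terms in this regime, but needs $R\gg M^2$.

***Key features.—*** Let $u$ be a tensor product of $L$ independent Haar unit vectors in $\mathbb C^d$. Put

$$D=\Big[\frac{d(d+1)}2\Big]^L,\qquad R_*=\frac{M^2}{\sqrt D}.$$

Then $\mathbb E|\langle u,v\rangle|^4=1/D$ for every unit product vector $v$. For $N$ single-spin patches, $R_*=(4/\sqrt3)^N\approx2.31^N$.

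**Theorem 1 (optimal number of product states).** *Fix $d$, let $L\to\infty$, and let $R$ depend arbitrarily on $L$.*

*(a) Let the $X_\alpha$ be iid product vectors, with any law invariant under $X\mapsto e^{i\theta}X$. If $\mathrm{TV}\to0$, then $R/R_*\to\infty$.*

*(b) Let $X=gu$, with $g$ an independent standard complex Gaussian. Then*

$$\mathrm{TV}=\operatorname{erf}\Big(\frac{R_*}{\sqrt8\,R}\Big)+o(1).$$

Part (a) assumes neither moment bounds nor independence between patches. It does need identical distributions, since a fixed product basis with Gaussian coefficients gives the Haar law with $M$ terms. The ensemble in (b) is a many-body version of Berry's random wave [11].

Part (b) is an instance of a one-parameter scaling law that needs no tensor structure.

**Theorem 2 (universal crossover).** *Let $(C_\alpha,X_\alpha)$ be iid, where $C$ is a random positive semidefinite $M\times M$ matrix and, given $C$, the vector $X$ is circular complex Gaussian with covariance $C$. Assume*

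$$R\,\mathbb EC=I,\qquad \operatorname{tr}C\le\epsilon\ \text{ almost surely}.$$

*Put $\tau=\frac R2\big(\mathbb E|\langle X_1,X_2\rangle|^4\big)^{1/2}$, and let $M\to\infty$.*

*(a) If $\epsilon\ln M\to0$, then $\mathrm{TV}=\operatorname{erf}(\tau/\sqrt8)+o(1)$.*

*(b) If $\tau/(1+\epsilon\ln M)^2\to\infty$, then $\mathrm{TV}\to1$.*

For example, let $v$ be any random unit vector with $\mathbb Evv^\dagger=I/M$, and let $X=\sqrt{M/R}\,gv$. Then

$$\epsilon=M/R,\qquad \tau=M^2\sqrt{\mathcal F}/R,\qquad \mathcal F=\mathbb E|\langle v,v'\rangle|^4,\tag{2}$$

where $v'$ is an independent copy. Once $R\gg M\ln M$, the ensemble enters only through its frame potential $\mathcal F$.

The proof also identifies an asymptotically optimal test. In the crossover of Theorem 1(b), it thresholds

$$\mathbb E_u|\langle u,\hat\psi\rangle|^4=[d(d+1)]^{-L}\sum_{\mathsf A}\operatorname{tr}\rho_{\mathsf A}^2 ,$$

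where $\rho_{\mathsf A}$ is the reduced state and $\mathsf A$ runs over all sets of patches, including disconnected ones. Up to normalization, this is the acceptance probability of the product test analyzed by Harrow and Montanaro [12].

***Application to the Gaussian models.—*** The terms (1) have strongly fluctuating norms, so a single large term may remain visible in the sum. For either model define

$$\Lambda(k)=\lim_{L\to\infty}\frac{\ln\mathbb E\|\phi\|^{2k}}L,\qquad \beta=\inf_{k>1}e^{\Lambda(k)/(k-1)},\qquad \gamma=\lim_{L\to\infty}\big(\mathbb E|\langle\phi,\phi'\rangle|^4\big)^{1/2L}.$$

**Theorem 3.** *Fix $d$ and either model (1), and suppose $R^{1/L}\to r$. Then $\mathrm{TV}\to0$ if $r>\max(\beta,\gamma)$, and $\mathrm{TV}\to1$ if $r<\max(\beta,\gamma)$. In the unstructured model,*

$$\beta=\inf_{k>1}\big[\Gamma(d+k)/\Gamma(d)\big]^{1/(k-1)},\qquad\gamma^2=2d(d+1).$$

*In the structured model, $\gamma^2=\frac d2\big[d+3+\sqrt{(d-1)^2+16}\big]$.*

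Since $\gamma>d$, both models have $\mathrm{TV}\to1$ at $R=O(M)$. For $d=2$ the thresholds compare as follows.

| Terms | Base of the exponential threshold |
|---|---|
| Best phase-invariant product ensemble | $4/\sqrt3\approx2.31$ |
| Structured model | between $3.02$ and $4.15$ |
| Unstructured model | $\beta\approx4.87$ |

***Statistical justification of the crossover.—*** We prove Theorem 2. We first find the law of a quartic statistic, and then show that it exhausts the second moment of the likelihood ratio. This scheme is familiar from small subgraph conditioning [13]. The main step is a dimension-free bound on that second moment.

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Frobenius norms. The abbreviation "whp" means with probability tending to one.

*(i) A quadratic form.* Gaussian moments and Hölder's inequality give

$$R\,\mathbb E\big[\|X\|^{2j-2}XX^\dagger\big]\le j!\,\epsilon^{j-1}I,\qquad j=1,2,3.\tag{3}$$

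Also $M/R\le\epsilon$. For Hermitian $T,U$ define

$$Q(T,U)=\tfrac R2\,\mathbb E(X^\dagger TX)(X^\dagger UX)=\operatorname{tr}\Phi(T)U,$$

$$Q(T)=Q(T,T)=\tfrac R2\,\mathbb E\big[(\operatorname{tr}CT)^2+\operatorname{tr}(CTCT)\big].$$

If $-U\le T\le U$, then $Q(T)\le Q(U)$. Equation (3) gives

$$|Q(T,U)|\le\epsilon\|T\|\|U\|_1,\qquad Q(T)\le\epsilon\|T\|_2^2,\qquad\|\Phi(T)\|_2^2\le\epsilon Q(T).\tag{4}$$

For the first bound, split $U$ into positive and negative parts. For the second, use $(X^\dagger TX)^2\le\|X\|^2X^\dagger T^2X$. The second says that $0\le\Phi\le\epsilon$, which implies the third.

The operator $K=\frac R2\mathbb E(XX^\dagger)^{\otimes2}$ has $\|K\|_2=\tau$. Hence

$$R\,\mathbb EQ(TCT)=\tfrac{R^2}4\mathbb E|X_1^\dagger TX_2|^4=\operatorname{tr}(KT^{\otimes2}KT^{\otimes2})\le\|T\|^4\tau^2,\tag{5}$$

with equality at $T=I$.

Put $\xi=C-I/R$, so that $\|\xi\|\le\epsilon$ and $\|\xi\|_1\le2\epsilon$. From (4), (5) and $(\operatorname{tr}CU)^2\le\epsilon\operatorname{tr}CU^2$ we obtain

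$$Q(\xi)\le2\epsilon^3,\qquad\tau^2-\epsilon^2\le R\,\mathbb EQ(\xi)\le\tau^2,\qquad R\,\mathbb EQ(\xi,T)^2\le\epsilon^2Q(T).\tag{6}$$

Let $\Delta_t=\sum_{\alpha\le t}\xi_\alpha$, $\Delta=\Delta_R$ and $\Sigma=I+\Delta$. We may write $\psi=\Sigma^{1/2}G$, with $G$ an independent standard complex Gaussian vector. By (6), the diagonal and off-diagonal parts of $Q(\Delta)=\sum_{\alpha,\alpha'}Q(\xi_\alpha,\xi_{\alpha'})$ have variances at most $2\epsilon^3\tau^2$ and $2\epsilon^2\tau^2$. Therefore

$$Q(\Delta)=\tau^2+O_P\big(\epsilon^2+\epsilon\sqrt{1+\epsilon}\,\tau\big).\tag{7}$$

The martingale $\Delta_t$ has increments and total predictable quadratic variation of norm at most $\epsilon$. For such a martingale, the matrix Freedman inequality [14] states that

$$\mathbb P\big(\max_t\|\Delta_t\|\ge x\big)\le2M\exp\Big[-\frac{x^2}{2\epsilon(1+x/3)}\Big].\tag{8}$$

In particular $\|\Sigma\|=O_P(\omega)$, where $\omega=1+\epsilon\ln M$.

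*(ii) The test.* Define

$$W(x)=\tfrac R4\,\mathbb E_X\big[|\langle X,x\rangle|^4-4\|X\|^2|\langle X,x\rangle|^2+2\|X\|^4\big].$$

Let $W_\Sigma$ and $K_\Sigma$ be obtained from $W$ and $K$ by replacing $X$ with $\Sigma^{1/2}X$. The variables $W(G)$ and $W_\Sigma(G)$ lie in the fourth Wiener chaos of $G$. By Wick's formula, their $L^2$ norms are $\tau$ and $\|K_\Sigma\|_2\le\|\Sigma\|^2\tau$, and their $L^2$ distance is $\|K_\Sigma-K\|_2$.

Substituting $\|X\|^2=X^\dagger\Sigma X-X^\dagger\Delta X$ gives

$$W(\psi)=W_\Sigma(G)+2\big[\psi^\dagger\Phi(\Delta)\psi-\operatorname{tr}\Sigma\Phi(\Delta)\big]+Q(\Delta).\tag{9}$$

Given $\Sigma$, the middle term is centered and has variance at most $4\|\Sigma\|^2\epsilon Q(\Delta)$. It is therefore $O_P(\omega\sqrt\epsilon\,\tau)$.

We need a test that depends only on the direction of $x$. With $s=M/\|x\|^2$, put

$$\widehat W(x)=W(\sqrt s\,x)=s^2W(x)+2s(s-1)\big[x^\dagger\Phi(I)x-Q(I)\big]+(s-1)^2Q(I).$$

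For $x=G$ or $x=\psi$, the variable $x^\dagger Ux$ has mean $\operatorname{tr}U$ and variance at most $\|U\|_2^2+2Q(U)\le(1+2\epsilon)\|U\|_2^2$. Both hypotheses of the theorem imply $\epsilon=o(M)$, because $\tau^2=R\,\mathbb EQ(C)\le\epsilon^2M$. Taking $U=I$ and $U=\Phi(I)$, we find for both choices of $x$ that

$$\widehat W(x)=(1+o_P(1))W(x)+O_P(\epsilon+\epsilon^2).\tag{10}$$

If $\tau/\omega^2\to\infty$, then (7), (9) and (10) give $\widehat W(\psi)/\tau^2\to1$ and $\widehat W(G)/\tau^2\to0$ in probability. This proves (b), and also (a) when $\tau\to\infty$. Passing to subsequences, we assume from now on that $\epsilon\ln M\to0$ and $\tau\to\tau_0<\infty$.

*(iii) Its limiting law.* By the Nualart–Peccati theorem [15], variables in a fixed Wiener chaos with convergent variances are asymptotically normal if all nontrivial contractions of their kernels tend to zero.

Regard $X$ as a vector in $\mathbb R^{2M}$. By phase invariance, the kernel of $W$ is an absolute constant times $R\,\mathbb EX^{\otimes4}$. View a real tensor $U$ of order $j\le3$ as a map on its last index. Then $|\langle U,X^{\otimes j}\rangle|\le\|X\|^{j-1}\|UX\|$, so (3) gives

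$$R\,\mathbb E\langle U,X^{\otimes j}\rangle^2=O(\epsilon^{j-1})\|U\|_2^2 .$$

By Cauchy–Schwarz, every nontrivial matrix flattening of the kernel has operator norm $O(\epsilon)$. The contractions thus have norm $O(\epsilon\tau)\to0$. Moreover $\|\Delta\|\to0$ in probability by (8), so $\|K_\Sigma-K\|_2\to0$ in probability. With (7) and (9), this proves

$$W(G)\Rightarrow\mathcal N(0,\tau_0^2),\qquad W(\psi)\Rightarrow\mathcal N(\tau_0^2,\tau_0^2).\tag{11}$$

By (10), the test $\widehat W>\tau_0^2/2$ gives $\liminf\mathrm{TV}\ge\operatorname{erf}(\tau_0/\sqrt8)$.

*(iv) Adding one term.* Set $\delta=(\epsilon\ln M)^{1/3}$, so that $\epsilon\le\delta\to0$. Constants $c$ below depend only on $\tau_0$, and $M$ is large.

**Lemma.** *Let $T$ be Hermitian with $\|T\|\le3\delta$, and put $T'=T(I-\xi T)^{-1}$. For $0\le\lambda\le2$,*

$$\mathbb E\,\frac{e^{\lambda[Q(T')-Q(T)]}}{\det(I-\xi T)}\le\exp\frac{(1+c\delta)Q(T)+c\delta}R .$$

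*Proof.* Write $a=-\ln\det(I-\xi T)$, $q=Q(T')-Q(T)$ and $P=1+Q(T)$. With $\bar C=C+I/R$, we have $\xi=\bar C^{1/2}J\bar C^{1/2}$ for a Hermitian $J$ with $\|J\|\le1$. Put

$$H=\bar C^{1/2}T\bar C^{1/2},\qquad\sigma=\|H\|_2\le6\epsilon\delta,\qquad U=T\bar CT.$$

Then $\|U\|_1\le18\epsilon\delta^2$ and $Q(U)\le1$. Also $R\,\mathbb E\sigma^2=R\,\mathbb E\operatorname{tr}(CTCT)+3\operatorname{tr}T^2/R$. Together with (4) and (5), this gives

$$R\,\mathbb E\big[(\operatorname{tr}\xi T)^2+\sigma^2\big]\le2Q(T)+c\delta^2,\qquad R\,\mathbb EQ(U)\le c\delta^4.\tag{12}$$

From $a=\sum_{j\ge1}\operatorname{tr}[(JH)^j]/j$ we get $|a-\operatorname{tr}\xi T|\le\frac12(1+\delta)\sigma^2$. Hence $|a|\le c\delta$ and $a^2\le(1+\delta)(\operatorname{tr}\xi T)^2+c\delta\sigma^2$. Since $\mathbb E\xi=0$, (12) yields

$$R\,\mathbb E(a+a^2/2)\le Q(T)+c\delta P,\qquad R\,\mathbb Ea^2\le cP.\tag{13}$$

Next, the series $T'-T=T\bar C^{1/2}(J+JHJ+\cdots)\bar C^{1/2}T$ shows that

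$$\pm(T'-T)\le2U,\qquad\pm(T'-T-T\xi T)\le2\sigma U.$$

Monotonicity of $Q$ and Cauchy–Schwarz give

$$|q|\le4\sqrt{Q(T)Q(U)}+4Q(U),$$

$$|q-2Q(T,T\xi T)|\le4\sigma\sqrt{Q(T)Q(U)}+4Q(U).$$

The term $Q(T,T\xi T)$ has mean zero. By (12) and Cauchy–Schwarz,

$$R\,|\mathbb Eq|\le c\delta^2P,\qquad R\,\mathbb Eq^2\le c\delta^4P.\tag{14}$$

Also $|q|=|Q(T'+T,T'-T)|\le c\delta$ by (4). So $y=a+\lambda q$ satisfies

$$e^y\le1+y+\tfrac12(1+c\delta)y^2,\qquad y^2\le(1+\delta)a^2+cq^2/\delta .$$

Equations (13) and (14) now give $R(\mathbb Ee^y-1)\le Q(T)+c\delta P$. ∎

*(v) The second moment.* Stop $\Delta_t$ when its norm first exceeds $\delta$, and call the stopped process $\tilde\Delta_t$. Its norm is at most $2\delta$, and $\tilde\Delta_R=\Delta$ whp by (8). Let $\mathcal L$ be the density of $(I+\tilde\Delta_R)^{1/2}G$ relative to $G$. The standard two-replica Gaussian integral gives

$$\mathbb E\mathcal L(G)^2=\mathbb E\det(I-\tilde\Delta_RB)^{-1},$$

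where $B$ is an independent copy of $\tilde\Delta_R$.

Fix $B$ and put $T_t=B(I-\tilde\Delta_tB)^{-1}$. This matrix is Hermitian, with norm at most $3\delta$. Before stopping,

$$I-\tilde\Delta_{t+1}B=(I-\xi_{t+1}T_t)(I-\tilde\Delta_tB),\qquad T_{t+1}=T_t(I-\xi_{t+1}T_t)^{-1}.$$

Apply the Lemma with $\lambda=(1+c\delta)(1-(t+1)/R)$. It shows that

$$\det(I-\tilde\Delta_tB)^{-1}\exp\Big\{\Big(1-\frac tR\Big)\big[(1+c\delta)Q(T_t)+c\delta\big]\Big\}$$

is a supermartingale; after stopping it simply decreases. Comparing $t=R$ with $t=0$ and averaging over $B$ gives

$$\mathbb E\mathcal L^2\le e^{c\delta}\,\mathbb Ee^{(1+c\delta)Q(B)}.$$

To bound the right side, consider the increment $q=2Q(\tilde\Delta_t,\xi)+Q(\xi)$ of $Q(\tilde\Delta_t)$ before stopping. It is uniformly $o(1)$ by (4). By (6), conditionally on the past and for $0\le\lambda\le3$,

$$\mathbb Ee^{\lambda q}\le\exp\frac{\lambda\tau^2+c'\epsilon^2[1+Q(\tilde\Delta_t)]}R .$$

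The same bound is trivial for the zero increments after stopping. Choose $\lambda_t=1+c\delta+c'\epsilon^2(1-t/R)$. Each step then multiplies $\mathbb Ee^{\lambda_tQ(\tilde\Delta_t)}$ by at most $\exp[(\lambda_0\tau^2+c'\epsilon^2)/R]$. Hence

$$\limsup\mathbb E\mathcal L^2\le e^{\tau_0^2}.\tag{15}$$

Finally, let $f(w)=e^{w-\tau_0^2/2}$, $f_k=\min(f,k)$ and $w\sim\mathcal N(0,\tau_0^2)$. Tilting by $f$ turns the first law in (11) into the second, and $\mathbb Ef(w)^2=e^{\tau_0^2}$. Expanding the square and using (11) and (15), we get

$$\limsup\mathbb E\big[\mathcal L(G)-f_k(W(G))\big]^2\le\mathbb E[f(w)-f_k(w)]^2 .$$

The right side tends to zero as $k\to\infty$. Thus

$$\tfrac12\mathbb E|\mathcal L-1|\to\tfrac12\mathbb E|f(w)-1|=\operatorname{erf}(\tau_0/\sqrt8).$$

Normalizing the vectors cannot increase their distance. This proves Theorem 2. ∎

***Statistical justification of optimality.—*** We first record two obstructions. They apply whenever the terms are open-boundary matrix-product states of fixed bond dimension $\kappa$, with a phase-invariant law. Product vectors have $\kappa=1$, and the structured model has $\kappa=d$.

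*Dimension.* If $RLd\kappa^2<M$, then $\psi$ lies in a cone that is a polynomial image of a space of smaller dimension. Hence $\mathrm{TV}=1$.

*Large terms.* Put $w_\alpha=\|X_\alpha\|^2$ and $Z=\sum_\alpha w_\alpha$. Then

$$\mathrm{TV}\ge\mathbb P\big(\max_\alpha w_\alpha\ge L^4Z/M\big)-o(1).\tag{16}$$

We use a net argument as in Ref. [16]. A unit matrix-product state is a contraction of $L$ isometries of bounded size, so these states have an $M^{-1/2}$-net with $e^{O(L^2)}$ points. A Haar vector has squared overlap above $x$ with a given unit vector with probability at most $e^{-(M-1)x}$. Whp, its squared overlap with every unit matrix-product state is therefore at most $L^3/M$.

Now multiply the terms of $\psi$ by independent uniform phases, and let $t=L^{-1/4}$. Outside a set of phases of probability at most $2t$, we have $\|\psi\|^2\le Z/t$, and the largest term satisfies $|\langle X_\alpha,\psi\rangle|\ge tw_\alpha$. On the event in (16), the normalized squared overlap then exceeds $L^3/M$. This proves (16).

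*Proof of Theorem 1(b).* Equation (2) gives $\tau=R_*/R$, and $R_*/M$ grows exponentially. For $R\ge ML^2$, use Theorem 2(a). For $M/(Ld)\le R<ML^2$, use Theorem 2(b). For smaller $R$, use the dimension bound. ∎

*Proof of Theorem 1(a).* Suppose that, along a subsequence, $\mathrm{TV}\to0$ and $R\le a_0R_*$ for a constant $a_0$.

*(i) Reduction to small terms.* Write $w=\|X\|^2$. Choose $s_0$ with $\mathbb P(w>s_0)\le1/R\le\mathbb P(w\ge s_0)$, and put $z_0=R\,\mathbb E\min(w,s_0)$. By Markov's inequality, whp at most $L$ of the $w_\alpha$ exceed $s_0$, and $\sum_\alpha\min(w_\alpha,s_0)\le Lz_0$. With (16), this gives $Z\le Lz_0+L^5Z/M$ whp. Hence $z_0>0$, and whp

$$\max_\alpha w_\alpha\le s_1:=2L^5z_0/M .$$

It follows that $R\,\mathbb P(w>s_1)\to0$, and so $s_1\ge s_0$.

Condition every term on $w\le s_1$. This changes $\mathrm{TV}$ by $o(1)$ and leaves $R\,\mathbb Ew\ge z_0-s_1\ge z_0/2$. After rescaling, we may assume

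$$R\,\mathbb Ew=M,\qquad w\le b:=4L^5.$$

Let $S=R\,\mathbb EXX^\dagger$. We claim that $\|S\|\le b$ for large $L$. Otherwise take a unit eigenvector $v$ with eigenvalue $\lambda>b$. Then $\mathbb E|\langle v,\psi\rangle|^4\le2\lambda^2+b\lambda\le3\lambda^2$. By the Paley–Zygmund inequality, $|\langle v,\psi\rangle|^2\ge\lambda/2$ with probability at least $1/12$. Also $\|\psi\|^2\le24M$ with probability at least $23/24$. So the event $M|\langle v,\hat\psi\rangle|^2\ge b/48$ has probability at least $1/24$. Its Haar probability tends to zero, which proves the claim.

In particular $\operatorname{Var}\|\psi\|^2\le R\,\mathbb Ew^2+\operatorname{tr}S^2\le2bM$. Thus $\|\psi\|^2/M\to1$ in probability.

*(ii) A statistic with a centered limit.* Put

$$Y(x)=\sqrt D\,\big[\mathbb E_u|\langle u,x\rangle|^4-2\|x\|^4/M^2\big].$$

Let $W$ and $\tau$ belong to the ensemble of part (b) with $\lceil R_*\rceil$ terms. Then

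$$Y(G)=2W(G)/\tau-2\sqrt D\,(\|G\|^2/M-1)^2.$$

Since $\sqrt D/M$ is exponentially small, (11) gives $Y(G)\Rightarrow\mathcal N(0,4)$. Homogeneity of $Y$, concentration of the norms and $\mathrm{TV}\to0$ imply

$$Y(\psi)\Rightarrow\mathcal N(0,4).\tag{17}$$

*(iii) Its phase average is positive.* Write $\psi=\sum_\alpha\zeta_\alpha X_\alpha$ with independent uniform phases $\zeta_\alpha$. Define $h_\alpha(u)=|\langle u,X_\alpha\rangle|^2-w_\alpha/M$, and let $(\cdot,\cdot)$ be the $L^2$ inner product in $u$. Because each $X_\alpha$ is a product vector,

$$\frac{\mathbb E_\zeta Y}{\sqrt D}=\Big(\frac1D-\frac2{M^2}\Big)\sum_\alpha w_\alpha^2+2\sum_{\alpha\ne\alpha'}(h_\alpha,h_{\alpha'})-\frac2{M^2}\sum_{\alpha\ne\alpha'}|\langle X_\alpha,X_{\alpha'}\rangle|^2.\tag{18}$$

Set

$$\ell=\frac{R\,\mathbb Ew^2}D\ge\frac{M^2}{RD}\ge\frac1{a_0\sqrt D}.$$

The first term of (18) has mean $(1+o(1))\ell$ and variance at most $\ell b^2/D=o(\ell^2)$. The last has absolute mean at most $2\operatorname{tr}S^2/M^2\le2b/M=o(\ell)$.

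For the middle term, let $\mu=\mathbb Eh$, $\tilde h=h-\mu$ and $\mathcal C=R\operatorname{Cov}(h)$. Then $\operatorname{tr}\mathcal C\le\ell$. For a real function $f(u)$ of mean zero, $(f,h)=X^\dagger UX$ with $U=\mathbb E_uf(u)uu^\dagger$. Moreover

$$\|U\|_2^2=\mathbb E_u\big[f(u)\,u^\dagger Uu\big]\le\|f\|\,\|U\|_2/\sqrt M,\qquad R\,\mathbb E(X^\dagger UX)^2\le b^2\|U\|_2^2 .$$

Therefore $\|\mathcal C\|\le b^2/M=o(\ell)$.

Let $\eta$ be the component of $\sum_\alpha\tilde h_\alpha$ along $\mu$, with $\eta=0$ if $\mu=0$. Then

$$\sum_{\alpha\ne\alpha'}(h_\alpha,h_{\alpha'})=R(R-1)\|\mu\|^2+2(R-1)\|\mu\|\eta+\sum_{\alpha\ne\alpha'}(\tilde h_\alpha,\tilde h_{\alpha'}).$$

The first two terms sum to at least $-\eta^2$, and $\mathbb E\eta^2\le\|\mathcal C\|=o(\ell)$. The last has second moment at most $2\operatorname{tr}\mathcal C^2=o(\ell^2)$. Hence

$$\mathbb E_\zeta Y\ge1/(2a_0)\quad\text{whp}.\tag{19}$$

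*(iv) Contradiction.* The Poisson kernel on the circle with radius $1/\sqrt3$ is a contraction from $L^2$ to $L^4$ [17]. By tensorization, trigonometric polynomials of total degree at most four satisfy $\mathbb E_\zeta Y^4\le3^8(\mathbb E_\zeta Y^2)^2$. The conditional Paley–Zygmund inequality and (17) then show that $\mathbb E_\zeta Y^2$ is tight.

Given $\theta>0$, choose $y_0$ such that the event

$$\mathcal E=\{\mathbb E_\zeta Y^2\le y_0,\ \mathbb E_\zeta Y\ge1/(2a_0)\}$$

eventually has probability at least $1-\theta$. Let $Y_k$ be $Y$ clipped to $[-k,k]$. Then

$$\frac{1-\theta}{2a_0}\le\mathbb E[Y\mathbf 1_{\mathcal E}]\le\mathbb EY_k+\sqrt{\theta\,\mathbb EY_k^2}+\frac{y_0}k .$$

Let $L\to\infty$ and then $k\to\infty$. By (17), the right side tends to $2\sqrt\theta$. This is impossible for small $\theta$. ∎

***Thresholds of the Gaussian models.—*** We now prove Theorem 3.

*(i) The exponents.* In the unstructured model, $\|\phi\|^2$ is a product of independent $\mathrm{Gamma}(d)$ variables, and $\mathbb E|\langle\chi,\chi'\rangle|^4=2d(d+1)$. This gives the stated $\beta$ and $\gamma$.

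In the structured model, $\langle\phi,\phi'\rangle=\mathbf 1^T\Xi_1\cdots\Xi_{L-1}\mathbf 1$. The entries of the $\Xi_j$ are iid and phase invariant, with second and fourth absolute moments $1$ and $4$. Under $x\mapsto\Xi x$, the pair $(\mathbb E\|x\|^4,\ \mathbb E\sum_i|x_i|^4)$ is multiplied by

$$d\begin{pmatrix}d+1&2\\2&2\end{pmatrix}.$$

Also $\mathbb E|\mathbf 1^Tx|^4$ lies between $\mathbb E\|x\|^4$ and twice that value. So $\gamma^2$ is the top eigenvalue of this matrix. In both models $d<\gamma\le d^2$.

The squared norm in the structured model is $p_{L-1}$, where $p_n=\mathbf 1^TA_1\cdots A_n\mathbf 1$ and $(A_j)_{ab}=|V^j_{ab}|^2$. Submultiplicativity shows that $\Lambda(k)$ exists and that $\mathbb Ep_n^k\ge e^{n\Lambda(k)}$. Given the past, $p_{n+1}/p_n$ is a convex combination of $\mathrm{Gamma}(d)$ variables, whose mean logarithm exceeds $0.4$. Jensen's inequality gives, in both models,

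$$\Lambda(k)\ge0.4\,k\quad(k\ge0),\qquad\Lambda(k)\ge k\ln d\quad(k\ge1).\tag{20}$$

For $d=2$, the map $x\mapsto Ax$ multiplies $(\mathbb Ex_1^3,\mathbb Ex_1^2x_2)$ by $\left(\begin{smallmatrix}12&12\\4&8\end{smallmatrix}\right)$. Thus the structured model has $\beta\le e^{\Lambda(3)/2}=(10+2\sqrt{13})^{1/2}<4.15$, while $\gamma=(5+\sqrt{17})^{1/2}>3.02$. These are the bounds in the table.

*(ii) The case $r<\beta$.* For $r<d$, use the dimension bound. For $d\le r<\beta$, there is $c_0>0$ such that

$$\Lambda(k)-(k-1)\ln r\ge c_0(k+1)\qquad(k\ge0).$$

For $k\le1$ this follows from (20). For $k\ge1$, average $\Lambda(k)\ge(k-1)\ln\beta$ and $\Lambda(k)\ge k\ln d$, giving the first inequality weight $\ln r/\ln\beta$.

In the structured model, fix $n\ge8\ln d/c_0$ and put $y=(A_1\cdots A_n)_{11}$. All entries of this product have the same law, so $\mathbb Ep_n^k\le d^{2(k+1)}\mathbb Ey^k$. Hence

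$$n^{-1}\ln\mathbb Ey^k\ge\Lambda(k)-c_0(k+1)/4 .$$

In the unstructured model, this holds with $n=1$ and $y=\|\chi\|^2$. In either case $\|\phi\|^2$ is at least a product of $L/n+O(1)$ independent copies of $y$, times a leftover factor. That factor is independent of the others, and is at least one with probability bounded below.

Cramér's theorem [18] states that

$$j^{-1}\ln\mathbb P(y_1\cdots y_j\ge e^{jx})\to\inf_{k\ge0}\,[\ln\mathbb Ey^k-kx].$$

Taking $x=n(\ln r+c_0/4)$ gives $R\,\mathbb P(\|\phi\|^2\ge L^5R)\ge e^{c_0L/2-o(L)}$. Whp some term has $w_\alpha\ge L^5R$, while $Z\le LRM$. So $\mathrm{TV}\to1$ by (16).

*(iii) The remaining cases.* Choose $\epsilon=L^{-2}$ if $r>\max(\beta,\gamma)$, and $\epsilon=(\gamma/r)^{L/4}$ if $\beta\le r<\gamma$. Put $m=\epsilon R$ and $r'=\lim m^{1/L}$. Since $r'>\beta$, there is $k>1$ with $\Lambda(k)<(k-1)\ln r'$.

Given all arrays except the first, $\phi$ is Gaussian. The trace $w_0$ of its conditional covariance is $d$ times the squared norm of the remaining chain. By Jensen's inequality,

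$$\mathbb E[w_0;\,w_0>m]\le m^{1-k}\,\mathbb E\|\phi\|^{2k},$$

which is exponentially small. Thus $R\,\mathbb P(w_0>m)\to0$, and we may condition every term on $w_0\le m$.

The conditioned law is invariant under permutations and phase changes of the basis of each patch. These act irreducibly, so the covariance is a scalar, equal to $1+o(1)$. After rescaling, Theorem 2 applies with trace bound $(1+o(1))\epsilon$ and

$$\tau^2=\frac{1+o(1)}{4R^2}\,\mathbb E\big[|\langle\phi,\phi'\rangle|^4;\ w_0,w_0'\le m\big].$$

If $r>\max(\beta,\gamma)$, then $\tau\to0$, and Theorem 2(a) gives $\mathrm{TV}\to0$.

If $\beta\le r<\gamma$, then $r'<\gamma\le d^2$, and (20) forces $k>2$. Hence $\mathbb E[w_0^2;\,w_0>m]\le m$ for large $L$. Integrating one Gaussian array at a time and using Minkowski's inequality gives $\mathbb E|\langle v,\phi\rangle|^4\le2^L\|v\|^4$ for every $v$. The truncation therefore removes at most $2^{L+2}m$ from $\mathbb E|\langle\phi,\phi'\rangle|^4$. This is negligible, because $2r'<\gamma^2$. Thus $\tau=(\gamma/r)^{L+o(L)}$, and Theorem 2(b) gives $\mathrm{TV}\to1$. ∎

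***Relation to matrix-product states.—*** One may try to reach $R=O(M)$ by giving each term more entanglement. Frame potentials of Haar-random matrix-product states are studied in Ref. [19]. The following bound covers every statistically complete ensemble of unit matrix-product states with Gaussian coefficients. It shows that no fixed bond dimension suffices.

**Corollary 4.** *Fix $\kappa$. Let $v$ be a random unit matrix-product state on $N$ spins, with open boundaries, bond dimension at most $\kappa$, and $\mathbb Evv^\dagger=2^{-N}I$. Let $X=gv$ with an independent standard complex Gaussian $g$, and put $n=\lfloor N/\lceil\log_2(2\kappa^2)\rceil\rfloor$. Then $\mathrm{TV}\to1$ as $N\to\infty$ whenever*

$$R=o\Big(2^N\Big[1+\frac1{2\kappa^2+1}\Big]^{n/2}\Big).$$

*Proof.* Divide the chain into $n$ consecutive blocks, each of dimension at least $2\kappa^2$. For a union of blocks $\mathsf A$, let $|\partial\mathsf A|$ be the number of bonds it cuts, and let $F_{\mathsf A}$ swap two copies of $\mathsf A$. Put

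$$O=\sum_{\mathsf A}\kappa^{-|\partial\mathsf A|}F_{\mathsf A},\qquad z=\sum_{\mathsf A}\kappa^{-2|\partial\mathsf A|}=2(1+\kappa^{-2})^{n-1}.$$

The Schmidt rank of $v$ across $\mathsf A$ is at most $\kappa^{|\partial\mathsf A|}$, so its purity is at least $\kappa^{-|\partial\mathsf A|}$. Hence $\operatorname{tr}[O\,\mathbb E(vv^\dagger)^{\otimes2}]\ge z$.

The Gram matrix $\operatorname{tr}F_{\mathsf A}F_{\mathsf B}=M^2/\dim(\mathsf A\triangle\mathsf B)$ has row sums at most $M^2(1+\frac1{2\kappa^2})^n$. Thus $\|O\|_2^2\le zM^2(1+\frac1{2\kappa^2})^n$. Since $\|\mathbb E(vv^\dagger)^{\otimes2}\|_2^2=\mathcal F$, Cauchy–Schwarz gives

$$M^2\mathcal F\ge z\Big(1+\frac1{2\kappa^2}\Big)^{-n}\ge\Big(1+\frac1{2\kappa^2+1}\Big)^n .$$

For $R\ge M/(2N\kappa^2)$, Eq. (2) now verifies the hypothesis of Theorem 2(b). For smaller $R$, the dimension bound applies. ∎

***Conclusions.—*** Some phase-invariant iid ensemble of product vectors makes $N$ spins Haar distributed in total variation if and only if the number of terms grows faster than $(4/\sqrt3)^N$. Statistical completeness fixes the covariance of the sum, but it does not fix the number of terms required. Under the hypotheses of Theorem 2(a), one fourth moment governs the whole crossover. In the models of Ref. [2], rare large terms impose a second condition, and for single-spin patches the two models become ergodic at exponentially different values of $R$. We have not found a closed form for $\beta$ in the structured model, nor the optimal threshold at bond dimension $\kappa\ge2$.

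---

[1] D. N. Page, Phys. Rev. Lett. **71**, 1291 (1993).

[2] M. Szyniszewski and H. Schomerus, *Random-matrix perspective on many-body entanglement with a finite localization length*, arXiv:1910.12082.

[3] D. Quinn, J. T. Heath, and G. Kells, *Typical entanglement of superpositions*, arXiv:2607.06474.

[4] A. Sornsaeng, I. Arad, and D. Poletti, *Exploring the performance of superposition of product states: from 1D to 3D quantum spin systems*, arXiv:2511.08407.

[5] Y. Li and D. P. Woodruff, *The product of Gaussian matrices is close to Gaussian*, arXiv:2108.09887.

[6] T. Jiang and D. Li, J. Theor. Probab. **28**, 804 (2015); S. Bubeck, J. Ding, R. Eldan, and M. Z. Rácz, Random Struct. Algorithms **49**, 503 (2016).

[7] M. Z. Rácz and J. Richey, J. Theor. Probab. **32**, 898 (2019).

[8] D. Mikulincer, *A CLT in Stein's distance for generalized Wishart matrices and higher order tensors*, arXiv:2002.10846.

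[9] D. De and D. Kunisky, *Statistical-to-computational gaps in central limit theorems for high-dimensional tensors*, arXiv:2611.15803.

[10] A. Zhai, *A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate*, arXiv:1602.05565.

[11] M. V. Berry, J. Phys. A **10**, 2083 (1977).

[12] A. W. Harrow and A. Montanaro, J. ACM **60**, 3 (2013).

[13] S. Janson, Combin. Probab. Comput. **4**, 369 (1995).

[14] J. A. Tropp, Electron. Commun. Probab. **16**, 262 (2011).

[15] D. Nualart and G. Peccati, Ann. Probab. **33**, 177 (2005).

[16] D. Gross, S. T. Flammia, and J. Eisert, Phys. Rev. Lett. **102**, 190501 (2009).

[17] F. B. Weissler, J. Funct. Anal. **37**, 218 (1980).

[18] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. (Springer, 1998), Sec. 2.2.1.

[19] G. Lami, J. De Nardis, and X. Turkeshi, *Anticoncentration and state design of random tensor networks*, arXiv:2409.13023.
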